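# The gain from averaging densities in high dimensions: a square-root law and its Brownian constant

Claude

*Autonomous unpublished manuscript*

**Abstract:** How much can a mixture of separately fitted densities gain over the best one among them? We answer this question for nested exponential families fitted by maximum likelihood. Suppose that the Fisher information is well conditioned and that linear statistics have bounded fourth moments. Then no weights improve on the Kullback–Leibler loss $L$ of the best candidate by more than $C\sqrt L$, whatever the sample size, the dimension and the number of candidates. We obtain the exact asymptotic answer when the true density lies in a larger, nearly quadratic exponential family and the omitted effects are diffuse, under a growth condition that allows more parameters than observations. The loss of every average is then an exponential functional of Brownian motion. For $L$ bounded away from zero, the largest possible gain is $G(4L)$, where $G(h)=\sup_\nu E\log\int_0^h e^{B(t)}d\nu(t)$ and $\nu$ ranges over probability measures. In the extremal case, the optimal weights approach the arcsine law as $L\to\infty$. In the same setting, a convex weight criterion that discounts each density exponentially in its dimension is asymptotically optimal if all candidate losses are $O(L^2)$. The existing density model averaging criterion is not optimal, in an example given for every positive finite ratio of parameters to observations.

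*Key words and phrases:* Arcsine law, Asymptotic optimality, Density averaging, Exponential family, Model selection, Weight choice.

## 1. Introduction

Density models for multivariate data quickly become large. An unrestricted covariance matrix for twenty variables already has 210 parameters. It is therefore common to fit a sequence of increasingly rich models, and then either select one or average them.

Hall and Mitchell (2007) and Geweke and Amisano (2011) chose the weights of a linear pool of densities by the logarithmic score. Smyth and Wolpert (1999) and Yao et al. (2018) used cross-validation. Lin, Liao, Lu, You and Zou, cited below as Lin et al., corrected the in-sample score for parameter estimation. They proved that their density model averaging (DMA) criterion asymptotically attains the Kullback–Leibler (KL) loss of the best weights. Their conditions require densities bounded above and below, and restrict the dimensions to order $n^{1/2}$ times the approximation error or less. For fixed, unfitted densities, Compton et al. (2026) obtained optimal aggregation rates without bounded density ratios.

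Attaining the best weights is useful to the extent that they beat the best single model. In least squares regression this comparison is well understood (Peng and Yang, 2022; Xu and Zhang, 2022; G. Cui and Yang, 2026). Averaging nested models can remove up to half of the risk of selection, and no more; see B. Cui and Yang (2026, Proposition 2). Regression averaging with dimension proportional to the sample size was studied by Chen et al. (2026). These results rest on a loss that is quadratic in the weights. For a mixture of densities, a quadratic approximation is available only when the candidates are close to one another. A model with $p$ parameters has estimation loss about $p/(2n)$, so the approximation breaks down when $p$ is comparable to $n$. We know of no earlier comparison of density averaging with selection in this regime.

We give such a comparison for nested exponential families. There are three main findings.

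First, under moment and conditioning assumptions, the gain over selection is at most $C\sqrt L$, where $L$ is the loss of the best candidate. This is a finite sample bound. It allows misspecification and does not involve the number of candidates. Hence the relative advantage of density averaging vanishes as $L$ grows, in contrast with regression.

Second, for nearly quadratic families that contain the true density, with diffuse omitted effects and a growth condition, we determine the loss of every average. This yields the sharp bound $G(4L)$ on the gain. The bound behaves like the regression value $L/2$ for small $L$, and like $(8L/\pi)^{1/2}$ for large $L$.

Third, in that setting, Akaike's correction can be extended to averages by placing it inside the logarithm, as a factor $e^{-p/n}$ on each density. The DMA penalty corresponds to the first-order expansion of this correction, and we show by example that the expansion is not accurate enough.

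The starting point is the classical additivity of KL divergence along nested maximum likelihood fits (Simon, 1973; Csiszár, 1975). It makes the log density of a new observation, viewed as a process in the model index, behave like Brownian motion with the deviance as its clock. Woodroofe (1982) found arcsine laws for the order chosen by AIC. His random walk is the in-sample criterion, whereas ours is generated by the new observation with the sample held fixed.

Section 2 sets out the framework. Section 3 states the results, Section 4 verifies the conditions in two classes of models, and Section 5 concludes. All proofs are in the Supplementary Material that follows.

## 2. The framework of density averaging for nested models

Let $X_1,\dots,X_n$ be independent with density $g$. Consider a minimal exponential family
$$f(x,\theta)=\exp\{\theta'T(x)-A(\theta)\}$$
with open natural parameter space $\Theta$. We call it the ambient family. The $m$th candidate restricts $\theta$ to an affine subspace $\mathcal S_m$ of dimension $p_m$. Except in Proposition 1, we assume $\mathcal S_1\subset\dots\subset\mathcal S_M$. All these objects may depend on $n$.

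Let $\hat\theta_m$ be the maximum likelihood estimator in the $m$th model, and put $\hat f_m=f(\cdot,\hat\theta_m)$. For $w$ in the unit simplex $\mathcal W$, write $\hat f_w=\sum_mw_m\hat f_m$ and $\mathrm{KL}(w)=\mathrm{KL}(g,\hat f_w)$. Define
$$L_m=\mathrm{KL}(g,\hat f_m),\qquad L=\min_mL_m,\qquad \Delta=L-\min_{w\in\mathcal W}\mathrm{KL}(w).$$
Thus $\Delta$ is the gain of the best average over the best candidate, both chosen with knowledge of $g$ and the sample.

Let $X\sim g$ be a new observation. Write $T=T(X)$, $T_i=T(X_i)$ and $\bar T=n^{-1}\sum_iT_i$. The expectation $E_X$ and the norm $\|\cdot\|_4$ refer to $X$ with the sample fixed. The Euclidean norm is $|\cdot|$, and $\Pi_m$ is the orthogonal projection onto the direction of $\mathcal S_m$.

Two identities underlie the analysis. Put $S_m=(\hat\theta_m-\hat\theta_1)'(T-ET)$. When the losses are finite, $\log(\hat f_m/\hat f_1)(X)=S_m+L_1-L_m$, and so
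$$\mathrm{KL}(w)=-E_X\log\sum_mw_m\exp(S_m-L_m).\tag{2.1}$$
Next, put $t_m=2\{\hat\theta_m'\bar T-A(\hat\theta_m)\}$. For $k\le l$, the likelihood equation $\Pi_l\{\bar T-\nabla A(\hat\theta_l)\}=0$ gives
$$t_l-t_k=2\{A(\hat\theta_k)-A(\hat\theta_l)-(\hat\theta_k-\hat\theta_l)'\nabla A(\hat\theta_l)\}=2\,\mathrm{KL}(\hat f_l,\hat f_k).\tag{2.2}$$

## 3. Gain and estimation of optimal density averaging

### 3.1 The gain over selection

#### 3.1.1 A finite sample bound

Theorem 1 uses two conditions, with a constant $\lambda\ge1$.

**Condition (C.1).** There is $\theta_0\in\Theta$ with $ET=\nabla A(\theta_0)$ and $\mathrm{KL}(g,f(\cdot,\theta_0))<\infty$. Moreover, $\|a'(T-ET)\|_4^2\le\lambda|a|^2$ for every vector $a$.

**Condition (C.2).** The estimators $\hat\theta_m$ exist, and $\lambda^{-1}I\preceq\nabla^2A\preceq\lambda I$ on the convex hull of $\theta_0,\hat\theta_1,\dots,\hat\theta_M$.

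Condition (C.1) does not require $g$ to lie in the ambient family. Neither condition bounds a density ratio. Section 4.1 gives a case in which both hold with $p_M$ of order $n^2$.

**Theorem 1.** *There is an absolute constant $C$ such that, under Condition (C.1) and for every sample satisfying Condition (C.2),*
$$\Delta\le C\lambda^2\sqrt L .$$

Hence $\min_w\mathrm{KL}(w)/L\to1$ whenever $L\to\infty$ with $\lambda$ bounded, however many nested candidates are averaged.

#### 3.1.2 Asymptotic properties

For exact results we take $g$ in the ambient family, although every candidate may still be misspecified. After an affine change of $T$ and $\theta$, and taking $g$ as the carrier density, we have
$$f(x,\theta)=g(x)\exp\{\theta'T(x)-A(\theta)\},\qquad ET=0,\qquad \mathrm{Cov}(T)=I.\tag{3.1}$$
Let $b_m$ be the point of $\mathcal S_m$ nearest to the true parameter $0$. Define
$$R_m=\frac12\Big(\frac{p_m}n+|b_m|^2\Big),\qquad \tau_m=\frac{p_m}n-|b_m|^2,\qquad R=\min_mR_m,\qquad\Gamma=1+2\max_mR_m .$$
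Here $R_m$ is the usual sum of variance and squared bias, and $\tau_m$ is nondecreasing in $m$.

**Condition (C.3).** Representation (3.1) holds. There are a fixed $K\ge1$ and a finite nonempty set $U$ of vectors of length at most $K$ such that, with $\|a\|_*=\max_{u\in U}|u'a|$:

(a) if $\|\theta\|_*\le1$, then $\theta\in\Theta$ and $\|\nabla^2A(\theta)-I\|_{\rm op}\le\|\theta\|_*$;

(b) $E(a'T)^4\le3|a|^4+\|a\|_*^2|a|^2$ for every $a$.

**Condition (C.4).** $\varepsilon\Gamma\to0$ as $n\to\infty$, where $\varepsilon=\max_m\|b_m\|_*+\{\log(nM|U|)/n\}^{1/2}$.

The seminorm $\|\cdot\|_*$ measures the largest single effect in a parameter vector. In our examples it is comparable to the largest coordinate or to the operator norm. Condition (C.3) says that $A$ is nearly quadratic where all single effects are small. Condition (C.4) says that the omitted effects are individually small, although their total $|b_m|^2$ may be large. It allows $p_M/n\to\infty$ and $M/n\to\infty$.

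Let $B$ be a two-sided standard Brownian motion, and set
$$\Psi(w)=-E\log\sum_mw_m\exp\{B(\tau_m)-R_m\}.$$

**Theorem 2.** *Under Conditions (C.3) and (C.4), all the $\hat\theta_m$ exist with probability tending to one, $\max_m|L_m-R_m|=o_p(1)$, and*
$$\sup_{w\in\mathcal W}|\mathrm{KL}(w)-\Psi(w)|=o_p(\Gamma^{1/2}).$$

To this order, the loss depends on the family only through the dimensions and squared biases. When $\Gamma$ is bounded, the error is $o_p(1)$.

To describe the largest gain, define
$$G(h)=\sup_\nu E\log\int_{[0,h]}e^{B(t)}\,d\nu(t),$$
where $\nu$ ranges over nonrandom probability measures on $[0,h]$. Section S4 shows that $G(h)>0$ for $h>0$ and that
$$G(h)\le\min\{h/8,\ (2h/\pi)^{1/2}\},\qquad G(h)\sim h/8\ \ (h\to0),\qquad G(h)\sim(2h/\pi)^{1/2}\ \ (h\to\infty).\tag{3.2}$$
We call the candidate list *flat* if
$$\max_mR_m-R\to0,\qquad p_1/n\to0,\qquad|b_M|\to0,\qquad\max_m(p_{m+1}-p_m)/n\to0 .$$
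In a flat list, each step adds about as much variance as it removes bias. Such lists are constructed in Section 4.2.

**Theorem 3.** *Assume Conditions (C.3) and (C.4), and $\liminf R>0$.*

(i) *For every nested list, $\Delta\le\{1+o_p(1)\}\,G(4R)$.*

(ii) *For a flat list, $\Delta/G(4R)\xrightarrow{p}1$.*

(iii) *For a flat list with $R\to\infty$, every minimizer $w^*$ of $\mathrm{KL}(w)$ satisfies*
$$\sum_{m:\,p_m\le up_M}w_m^*\xrightarrow{p}\frac2\pi\arcsin\sqrt u,\qquad0<u<1 .$$

Since $L=R+o_p(1)$, the smallest achievable ratio of the averaging loss to the selection loss is asymptotically $1-G(4R)/R$. By (3.2), this function tends to $1/2$ as $R\to0$ and to $1$ as $R\to\infty$. Part (ii) also shows that the order $\sqrt L$ in Theorem 1 cannot be improved.

### 3.2 Weight choice

Let $\hat w$ minimize over $\mathcal W$ the discounted criterion
$$\mathcal C(w)=-\sum_{i=1}^n\log\sum_{m=1}^Mw_m\,e^{-p_m/n}\,\hat f_m(X_i).\tag{3.3}$$

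**Remark 1.** The criterion is convex and needs one fit per model. At a vertex of $\mathcal W$ it equals half of AIC (Akaike, 1973). It is a closed-form approximation to leave-one-out stacking, in the spirit of Stone (1977).

**Theorem 4.** *Under Conditions (C.3) and (C.4), there is a random variable $c_n$, free of $w$, such that*
$$\sup_{w\in\mathcal W}|n^{-1}\mathcal C(w)-\mathrm{KL}(w)-c_n|=o_p(\Gamma^{1/2}).$$
*Hence $\mathrm{KL}(\hat w)-\min_w\mathrm{KL}(w)=o_p(\Gamma^{1/2})$. If also $\Gamma=O(R^2)$, then $\mathrm{KL}(\hat w)/\min_w\mathrm{KL}(w)\xrightarrow{p}1$.*

In particular, in the setting of Theorem 3(ii), the estimated weights capture a fraction $1-o_p(1)$ of the gain.

For comparison, put $\pi_{im}=w_m\hat f_m(X_i)/\hat f_w(X_i)$. The criterion of Lin et al. is
$$C^{\rm DMA}(w)=-\sum_i\log\hat f_w(X_i)+\frac1n\sum_{i,m}\pi_{im}\hat p_m .$$
Here $\hat p_m$ is Takeuchi's penalty, the trace of the inverse observed information per observation times the empirical second moment of the score. With $p_m$ in place of $\hat p_m$, this is the expansion of (3.3) to first order in $p_m/n$.

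**Theorem 5.** *Fix $\gamma\in(0,\infty)$. Let $g=N(\mu,I_d)$, with $\mu_j=n^{-1/2}$ for all $j$ and $d/n\to\gamma$. Take the two candidates $N(0,I_d)$ and $\{N(\theta,I_d):\theta\in\mathbb R^d\}$. There is $c(\gamma)>0$ such that any minimizer $\hat w^{\rm DMA}$ of $C^{\rm DMA}$ satisfies*
$$P\Big\{\mathrm{KL}(\hat w^{\rm DMA})\ge(1+c(\gamma))\min_w\mathrm{KL}(w)\Big\}\to1 .$$
*The same holds for the unpenalized logarithmic score.*

This example satisfies all the conditions of Theorem 4. It lies outside the conditions of Lin et al., so it does not contradict their theorems.

### 3.3 Extensions to other candidate lists and other averages

The relative gain survives for large $L$ if one uses exponentially many non-nested candidates, or if one averages parameters in place of densities.

**Proposition 1.** *Let the $\mathcal S_m$ be arbitrary affine subspaces, let $g=f(\cdot,\theta_0)$, and assume Condition (C.2). If $0<\lambda^2\log M\le L$, then*
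$$\Delta\le2\lambda(L\log M)^{1/2}-\log M .$$
*For each $a\in(0,1)$ there are normal mean models, with $\lambda=1$, for which $L\to\infty$, $(\log M)/L\to a$ and $\min_w\mathrm{KL}(w)/L\to(1-\sqrt a)^2$, all in probability.*

Thus, for bounded $\lambda$, removing a fixed fraction of a large loss requires a number of candidates exponential in $L$.

For parameter averaging, put $\hat\theta(w)=\sum_mw_m\hat\theta_m$, and let $\tilde w$ minimize
$$-\sum_i\log f(X_i,\hat\theta(w))+\sum_mw_mp_m .$$
This is the form of criterion used for generalized linear models by Zhang et al. (2016). Write $\tilde f=f(\cdot,\hat\theta(\tilde w))$.

**Proposition 2.** *For nested candidates satisfying Conditions (C.3) and (C.4),*
$$\mathrm{KL}(g,\tilde f)\le\min_w\mathrm{KL}(w)+o_p(\Gamma^{1/2}).$$
*For a flat list, $\mathrm{KL}(g,\tilde f)\le R/2+o_p(1)$.*

So the fits in a flat list contain enough information to halve the loss. Mixing their densities uses a vanishing share of it as $R$ grows.

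## 4. Examples

### 4.1 Gaussian graphical models

Let the candidates be centred normal densities on $\mathbb R^d$ whose precision matrices lie in nested linear spaces, as when edges are added to a graph. Let $\Sigma=EXX'$ and $z=\Sigma^{-1/2}X$. Take $T=(zz'-I)/\sqrt2$ in the space of symmetric matrices with the trace inner product. Then $\theta_0=0$ and
$$A(\theta)=-\tfrac12\log\det(I-\sqrt2\theta)-\mathrm{tr}(\theta)/\sqrt2,\qquad a'\nabla^2A(\theta)a=\mathrm{tr}\big[\{(I-\sqrt2\theta)^{-1}a\}^2\big].$$

Suppose that $z$ has independent centred coordinates with finite differential entropies and bounded eighth moments. Then $E|z'az-\mathrm{tr}\,a|^4\le C(\mathrm{tr}\,a^2)^2$ (Bai and Silverstein, 2010, Lemma B.26), which gives (C.1). Condition (C.2) holds when the fitted covariance matrices, whitened by $\Sigma$, have eigenvalues bounded away from zero and infinity.

For instance, take block diagonal models along successively coarser partitions. Each fit is a block diagonal part of the sample second moment matrix, so its eigenvalues lie between the extreme eigenvalues of that matrix. For normal data with $d/n\to y<1$ and $\Sigma$ of bounded condition number, Theorem 1 therefore applies with a fixed $\lambda$, with probability tending to one.

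Now let $g$ be centred normal. Take $U=\{16vv'\}$, with $v$ in a $1/4$-net of the unit sphere of size at most $9^d$. Then $8\|a\|_{\rm op}\le\|a\|_*\le16\|a\|_{\rm op}$. The Hessian formula gives $\|\nabla^2A(\theta)-I\|_{\rm op}\le4\|\theta\|_{\rm op}$ for $\|\theta\|_{\rm op}\le1/8$. The fourth cumulant of $a'T$ is $12\,\mathrm{tr}\,a^4$. Hence (C.3) holds. For distinct models and bounded $\Gamma$, Condition (C.4) reduces to $d=o(n)$ and $\max_m\|b_m\|_{\rm op}\to0$.

### 4.2 Independent coordinates

Let the $d$ coordinates of $X$ be independent members of a fixed regular one-parameter exponential family, such as the Bernoulli, Poisson or unit-variance normal family. Suppose that their natural parameters lie in a fixed compact subset of the parameter space. After standardization, $A$ is a sum of univariate functions with uniformly bounded third and fourth derivatives near zero. So (C.3) holds with $\|a\|_*=K\max_j|a_j|$ for a large enough $K$.

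Let model $m$, for $1\le m\le d+1$, estimate the first $m-1$ parameters. Let it fix each of the others at a null value that differs from the truth by $n^{-1/2}$ in standardized units. Then $R_m=d/(2n)$ for every $m$, and the list is flat. Condition (C.4) holds if $d^2\log n=o(n^3)$. The bound in Theorem 3 is therefore attained at every positive limit of $R$, including infinity.

## 5. Conclusion

For nested exponential families under (C.1) and (C.2), density averaging improves on the best candidate by at most a constant times the square root of its loss. Under (C.3) and (C.4), with that loss bounded away from zero, the sharp bound is a Brownian variational constant. The discounted criterion attains this gain in the extremal case.

The assumptions matter. A bounded $\lambda$ in (C.1) excludes populations made of widely separated groups, and (C.4) excludes large individual omitted effects. Our results do not cover these cases, or candidates outside exponential families such as finite mixtures. We also know no closed form for $G$.

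## Supplementary Material

In Section S1, $C$ denotes an absolute constant. Later it may depend on $K$.

### S1. Proof of Theorem 1

The following is a form of Kolmogorov's chaining inequality.

**Lemma 1.** *Let finitely many numbers $s_m$ lie in an interval of length $H$, and suppose that $\|Z_l-Z_k\|_4^2\le\kappa|s_l-s_k|$ for all $k,l$. Then $\|\max_{k,l}|Z_l-Z_k|\|_4\le C(\kappa H)^{1/2}$.*

*Proof.* For $j\ge0$, cut the interval into $2^j$ equal cells and choose one index in each occupied cell. For $j\ge1$, link each chosen index to the one chosen in its parent cell. Level $j$ has at most $2^j$ links, so the largest increment along them has $L^4$ norm at most $2^{j/4}(2^{1-j}\kappa H)^{1/2}$. These bounds sum to $C(\kappa H)^{1/2}$. For large $j$ the cells separate distinct values of $s_m$, and equal values give almost surely equal variables. ∎

By (C.1) and (C.2),
$$L_m\ge A(\hat\theta_m)-A(\theta_0)-(\hat\theta_m-\theta_0)'\nabla A(\theta_0)\ge|\hat\theta_m-\theta_0|^2/(2\lambda).$$
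By (2.2), $\lambda^{-1}|\hat\theta_l-\hat\theta_k|^2\le t_l-t_k\le\lambda|\hat\theta_l-\hat\theta_k|^2$ for $k\le l$. It follows that $\|S_l-S_k\|_4^2\le\lambda^2(t_l-t_k)$, and that the $t_m$ with $L_m\le r$ lie in an interval of length $8\lambda^2r$. Let $m_*$ attain $L$. For $r\ge L$, Lemma 1 gives
$$\Big\|\max_{m:L_m\le r}|S_m-S_{m_*}|\Big\|_4\le C\lambda^2\sqrt r.\tag{S.1}$$

Put $y_m=S_m-S_{m_*}-(L_m-L)$, so that $y_{m_*}=0$. By (2.1),
$$\Delta=\max_wE_X\log\sum_mw_me^{y_m}.$$
Fix a positive $r\ge2L$. On the shell $2^jr<L_m\le2^{j+1}r$ we have $L_m-L\ge2^{j-1}r$. Combine (S.1) with the inequality $E(Y-x)_+\le EY^4/x^3$, and sum over $j\ge0$. This gives
$$E_X\max_{m:L_m>r}(y_m)_+\le C\lambda^8/r .$$

Let $\mathcal M$ be a sublist containing $\{m:L_m\le r\}$, and let $\Delta_{\mathcal M}$ be its gain. Moving all weight outside $\mathcal M$ to $m_*$ lowers $\log\sum_mw_me^{y_m}$ by at most $\max_{m\notin\mathcal M}(y_m)_+$. Therefore
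$$\Delta\le\Delta_{\mathcal M}+C\lambda^8/r.\tag{S.2}$$

If $L\ge\lambda^4$, take $r=2L$ and $\mathcal M=\{m:L_m\le r\}$. By (S.1), both terms in (S.2) are at most $C\lambda^2\sqrt L$. If $L<\lambda^4$, then $\Delta\le L\le\lambda^2\sqrt L$. ∎

### S2. The fitted parameters

Assume (C.3) and (C.4), and let $n$ be large. For a vector $y$, put $e_m(y)=b_m+\Pi_my$, and let $\theta_m(y)$ maximize $\theta'y-A(\theta)$ over $\mathcal S_m\cap\Theta$. Thus $\hat\theta_m=\theta_m(\bar T)$. Write $e_m=e_m(\bar T)$. For $N\subset\{1,\dots,n\}$, put $\bar T^N=n^{-1}\sum_{i\notin N}T_i$.

Given a sequence $\delta_n\to0$, call $y$ *regular* if, for all $m$ and all $k\le l$,
$$\|e_m(y)\|_*\le5K\varepsilon,\qquad|e_m(y)|^2\le2\Gamma,\qquad\big||e_l(y)-e_k(y)|^2-(\tau_l-\tau_k)\big|\le\delta_n\Gamma .$$

**Lemma 2.** *For $Y=T$ and for $Y=\sqrt n\,\bar T$,*
$$n^{-1}E\max_m\big||\Pi_mY|^2-p_m\big|\to0.\tag{S.3}$$
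*Uniformly in the indices,*
$$b_m'\bar T=o_p(1),\qquad|e_m|^2=2R_m+o_p(1),\qquad|e_l-e_k|^2=|\tau_l-\tau_k|+o_p(1).\tag{S.4}$$
*If $\delta_n\to0$ slowly enough, then with probability tending to one every $\bar T^N$ with $|N|\le2$ is regular.*

*Proof.* Both choices of $Y$ have identity covariance and satisfy (C.3)(b), since standardized averaging divides fourth cumulants by $n$. Let $\xi\sim N(0,\Pi_m)$ be independent of $Y$. We have $E|\xi|^4=p_m^2+2p_m$ and $E\|\xi\|_*^4\le C\log^2(2|U|)$. Hence
$$3E|\Pi_mY|^4=E(\xi'Y)^4\le3(p_m^2+2p_m)+Cp_m\log(2|U|),$$
so that $\mathrm{Var}(|\Pi_mY|^2/n)\le C\Gamma\varepsilon^2$.

Fix $\alpha\in(0,1)$ and group the indices by the integer part of $p_m/(n\alpha)$. There are at most $2\Gamma/\alpha$ groups. Since $|\Pi_mY|^2$ is nondecreasing in $m$, the deviations within a group are controlled, up to $\alpha$, by those at its first and last indices. The left side of (S.3) is therefore at most $\alpha+C\Gamma\varepsilon/\sqrt\alpha$. This proves (S.3).

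For $|a|\le1$ and $|s|\le1/K$, Condition (C.3)(a) gives $0\le A(sa)\le s^2$. Chernoff's bound with $s=\pm2\varepsilon$ yields
$$P(|a'\bar T^N|>4\varepsilon)\le2e^{-4n\varepsilon^2}\le2(nM|U|)^{-4}.$$
Apply this to the vectors $\Pi_mu/K$ and $b_m/\sqrt\Gamma$. With probability tending to one, $\|\Pi_m\bar T^N\|_*\le4K\varepsilon$ and $|b_m'\bar T|\le4\varepsilon\sqrt\Gamma$ for all $m$ and all $|N|\le2$.

By nesting, $b_m=(I-\Pi_m)b_1$. Hence $|e_m|^2=|b_m|^2+|\Pi_m\bar T|^2$ and, for $k\le l$,
$$|e_l-e_k|^2=|\Pi_l\bar T|^2-|\Pi_k\bar T|^2+|b_k|^2-|b_l|^2-2(b_k-b_l)'\bar T .$$
This proves (S.4).

Finally, $E|\Pi_MT|^4\le Cp_M^2$, so $E\max_i|\Pi_MT_i/n|^4\le C\Gamma^2/n$. Thus $|e_m(\bar T^N)-e_m|=o_p(\sqrt\Gamma)$ uniformly in $m$ and in $|N|\le2$. The last assertion follows. ∎

Fix such a sequence $\delta_n$.

**Lemma 3.** *There is $\eta=C\varepsilon\sqrt\Gamma\to0$ such that, for all regular $y,\tilde y$ and all $m$, the maximizer $\theta_m(y)$ exists and*
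$$|\theta_m(y)-e_m(y)|\le\eta,\qquad\|\theta_m(y)\|_*\le\eta,\tag{S.5}$$
$$|\theta_m(y)-\theta_m(\tilde y)-\Pi_m(y-\tilde y)|\le2\eta\,|\Pi_m(y-\tilde y)|.\tag{S.6}$$

*Proof.* At $e=e_m(y)$, the gradient of $\theta'y-A(\theta)$ along $\mathcal S_m$ is $\Pi_m\{e-\nabla A(e)\}$. Its length is at most $\|e\|_*|e|\le\beta$, where $\beta=8K\varepsilon\sqrt\Gamma\to0$. On the ball of radius $5\beta$ around $e$, we have $\nabla^2A\succeq I/2$. On the boundary of this ball in $\mathcal S_m$, the objective minus its value at $e$ is therefore at most $5\beta^2-25\beta^2/4<0$. By concavity the maximizer exists and lies in the ball, which gives (S.5).

Subtracting the two likelihood equations gives $\Pi_m(y-\tilde y)=\Pi_mH\{\theta_m(y)-\theta_m(\tilde y)\}$. Here $H$ is the average of $\nabla^2A$ along the segment between the two maximizers. Since $\|H-I\|_{\rm op}\le\eta\le1/2$, (S.6) follows. ∎

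### S3. Proof of Theorem 2

For laws on $\mathbb R^M$, let $\rho(P,Q)=\sup_F|\int F\,dP-\int F\,dQ|$, where $F$ ranges over functions that are 1-Lipschitz for the maximum norm. Let $P_B$ be the law of $(B(\tau_m)-B(\tau_1))_m$. Put
$$Z_m(y,T)=\{\theta_m(y)-\theta_1(y)\}'T$$
for regular $y$, and $Z(y,T)=0$ otherwise.

All $\tau_m$ lie in $[-\Gamma,\Gamma]$. Cut this interval into $J$ equal cells and choose a representative index in each occupied cell. Let $[m]$ be the representative of the cell containing $\tau_m$.

**Lemma 4.** *For each fixed $J$ and all large $n$, every regular $y$ satisfies*
$$E\max_m|Z_m(y,T)-Z_{[m]}(y,T)|\le CJ^{-1/4}\sqrt\Gamma.\tag{S.7}$$
*The same bound holds under $P_B$. Moreover, the law of $Z(y,T)$ is at $\rho$-distance $o(\sqrt\Gamma)$ from $P_B$, uniformly over regular $y$.*

*Proof.* Identity (2.2) holds with $y$ in place of $\bar T$. By (S.5), the corresponding increments $t_l-t_k$ are within a factor two of $|\theta_l(y)-\theta_k(y)|^2$. Also, by regularity and (S.5),
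$$|\theta_l(y)-\theta_k(y)|^2=|\tau_l-\tau_k|+o(\Gamma)\quad\text{uniformly}.\tag{S.8}$$
Hence $t_m$ varies by at most $C\Gamma/J$ within a cell, while $\|Z_l-Z_k\|_4^2\le C|t_l-t_k|$. By Lemma 1, the oscillation of $Z$ in each cell has $L^4$ norm at most $C(\Gamma/J)^{1/2}$. Taking the maximum over cells costs a factor $J^{1/4}$, which proves (S.7). For $P_B$, apply the same argument with $s_m=\tau_m$.

Now take any sequence of regular $y$. Restrict both vectors to the representative indices, divide by $\sqrt\Gamma$, and pad with zeros to dimension $J$. By (S.8) and polarization, their covariance matrices are bounded and differ by $o(1)$. Consider any subsequence along which both converge to a matrix $V$.

At a fixed $x\in\mathbb R^J$, the log moment generating function of the reduced $Z$ is $A(a_n)$ for a vector $a_n$ with $\|a_n\|_*\to0$ and $|a_n|^2\to x'Vx$. By (C.3)(a), $A(a_n)\to x'Vx/2$. Both reduced vectors thus converge in law to $N(0,V)$. Their second moments are bounded, so they also converge in the Wasserstein distance of order one.

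With (S.7), this bounds the upper limit of $\rho/\sqrt\Gamma$ by $CJ^{-1/4}$. Let $J\to\infty$. ∎

When $\bar T$ is regular, (C.3)(a) and (S.5) give
$$L_m=A(\hat\theta_m)=A(e_m)+O(\eta\sqrt\Gamma)=|e_m|^2/2+O(\varepsilon\Gamma).\tag{S.9}$$
So $\max_m|L_m-R_m|=o_p(1)$ by (S.4). Each function
$$F_w(z)=\log\sum_mw_me^{z_m-R_m}$$
is 1-Lipschitz for the maximum norm, and $\int F_w\,dP_B=-\Psi(w)$. Since $S_m=Z_m(\bar T,T)$, the theorem follows from (2.1) and Lemma 4. ∎

### S4. Proofs of (3.2) and Theorem 3

*Proof of (3.2).* For $t\in[0,h]$, the variable $B(t)-B(h)/2$ has variance $h/4$. Subtracting $B(h)/2$ in the exponent and applying Jensen's inequality gives $G(h)\le h/8$. Also $G(h)\le E\max_{[0,h]}B=(2h/\pi)^{1/2}$.

Equal masses at $0$ and $h$ give $G(h)\ge E\log\cosh\{B(h)/2\}$. This is positive and at least $h/8-h^2/64$. Equal masses on a grid of $J+1$ points give
$$G(h)\ge\sqrt h\,E\max_{0\le j\le J}B(j/J)-\log(J+1).$$
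Let $h\to\infty$ and then $J\to\infty$. ∎

As $G$ is nondecreasing, it follows that $G(4R)$ has exact order $\sqrt R$ when $\liminf R>0$.

*Proof of (i).* By definition, $R_m\ge\max(R,|\tau_m|/2)$. Let $\bar\tau_m$ be the point of $[-2R,2R]$ nearest to $\tau_m$, and let $\mathcal G$ be the σ-field generated by $B$ on this interval. Then
$$E\big[e^{B(\tau_m)-R_m}\mid\mathcal G\big]=\exp\{B(\bar\tau_m)+(|\tau_m|-2R)_+/2-R_m\}\le e^{B(\bar\tau_m)-R}.$$
The conditional Jensen inequality and the stationarity of Brownian increments give, for every $w$,
$$\Psi(w)\ge R-G(4R)\ge R/2.\tag{S.10}$$

It remains to replace the error $o_p(\sqrt\Gamma)$ of Theorem 2 by $o_p(\sqrt R)$. Fix $a\ge3$ and let $\mathcal M=\{m:R_m\le2aR\}$. This nonrandom sublist satisfies (C.3) and (C.4), with $\Gamma$ replaced by a quantity of order $R$. Theorem 2 and (S.10), applied to it, give $\Delta_{\mathcal M}\le G(4R)+o_p(\sqrt R)$.

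With probability tending to one, $\mathcal M$ contains $\{m:L_m\le aR\}$ and $aR\ge2L$. By (C.3) and (S.5), Conditions (C.1) and (C.2) also hold with probability tending to one, with $\lambda$ depending only on $K$. So (S.2) gives
$$\Delta\le G(4R)+o_p(\sqrt R)+C/(aR).$$
Since $a$ is arbitrary, (i) follows.

*Proof of (ii).* For a flat list, $\Gamma=O(R)$ and $\tau_m=2p_m/n-2R+o(1)$. The set $\{\tau_m\}$ is therefore at Hausdorff distance $o(1)$ from $[-2R,2R]$. Given a probability measure on this interval, move each point to the nearest $\tau_m$. By Brownian scaling and continuity, this changes $E\log\int e^B d\nu$ by $o(\sqrt R)$, uniformly in $\nu$. Thus $\min_w\Psi(w)\le R-G(4R)+o(\sqrt R)$. Theorem 2 and part (i) complete the proof.

*Proof of (iii).* Use $y_m$ from Section S1, and put $\pi_m=w_m^*e^{y_m}/\sum_kw_k^*e^{y_k}$. By optimality, $E_X\{\hat f_m(X)/\hat f_{w^*}(X)\}$ is constant on the support of $w^*$. Its $w^*$-average is one, so $w_m^*=E_X\pi_m$.

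We have
$$\log\sum_mw_m^*e^{y_m}=\sum_m\pi_my_m-\sum_m\pi_m\log(\pi_m/w_m^*)\le\sum_m\pi_my_m .$$
By Lemma 4, part (ii) and (3.2), both $E_X\max_my_m$ and $\Delta$ equal $(8R/\pi)^{1/2}+o_p(\sqrt R)$. Hence
$$E_X\sum_m\pi_m(\max_ky_k-y_m)=o_p(\sqrt R).\tag{S.11}$$

Let $\mathcal I=\{m:p_m\le up_M\}$ and $D=\max_{m\in\mathcal I}y_m-\max_{m\notin\mathcal I}y_m$. The sum in (S.11) is at least $|D|\,\big|\sum_{m\in\mathcal I}\pi_m-1\{D>0\}\big|$. For each $\alpha>0$ it follows that
$$\Big|\sum_{m\in\mathcal I}w_m^*-P_X(D>0)\Big|\le P_X(|D|\le\alpha\sqrt R)+o_p(1).$$
By Lemma 4, the conditional law of $D/\sqrt{4R}$ converges in probability to that of $\max_{[0,u]}B-\max_{[u,1]}B$. This variable has no atom at zero. By Lévy's arcsine law for the time of the maximum, it is positive with probability $(2/\pi)\arcsin\sqrt u$. Let $\alpha\to0$. ∎

### S5. Proof of Theorem 4

*Step 1: the discount removes the effect of each observation on its own fit.* Suppose that all $\bar T^N$ with $|N|\le2$ are regular. By (S.6),
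$$\max_m\Big|\hat\theta_m'T_i-\frac{p_m}n-\theta_m(\bar T^{\{i\}})'T_i\Big|\le\frac1n\max_m\big||\Pi_mT_i|^2-p_m\big|+\frac{2\eta}n|\Pi_MT_i|^2 .$$
By (S.3), the right side has expectation at most $o(1)+2\eta\Gamma=o(\sqrt\Gamma)$.

Put $Z^{(i)}=Z(\bar T^{\{i\}},T_i)$. We have $\log\hat f_m(X_i)=\log g(X_i)+\hat\theta_m'T_i-L_m$ and $\max_m|L_m-R_m|=o_p(1)$. Therefore, uniformly in $w$,
$$n^{-1}\mathcal C(w)=c_n-n^{-1}\sum_iF_w(Z^{(i)})+o_p(\sqrt\Gamma),\tag{S.12}$$
where $c_n=-n^{-1}\sum_i\{\log g(X_i)+\theta_1(\bar T^{\{i\}})'T_i\}$.

*Step 2: the empirical law of the $Z^{(i)}$ is at $\rho$-distance $o_p(\sqrt\Gamma)$ from $P_B$.* Since $T_i$ is independent of $\bar T^{\{i\}}$, the bound (S.7) applies to each $Z^{(i)}$. As in Lemma 4, it is then enough to fix $J$ and treat the reduced, rescaled vectors $\zeta_i\in\mathbb R^J$. We may also pass to a subsequence along which the reduced Brownian covariance converges to a matrix $V$.

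In $\zeta_1$, replace $\bar T^{\{1\}}$ by $\bar T^{\{1,2\}}$. Both are independent of $T_1$. When both are regular, (S.6) shows that each $\theta_m$ changes by at most $2|\Pi_MT_2|/n$. The square of this bound has mean at most $4\Gamma/n$, so $\zeta_1$ changes by $o_p(1)$. Make the corresponding replacement in $\zeta_2$.

Given $X_3,\dots,X_n$, the two modified vectors are independent, and Lemma 4 applies to each. Hence $(\zeta_1,\zeta_2)$ converges in law to $N(0,V)\otimes N(0,V)$. The $\zeta_i$ are exchangeable. For every bounded continuous $\phi$, the average $n^{-1}\sum_i\phi(\zeta_i)$ therefore converges in mean square to $\int\phi\,dN(0,V)$. Since $E|\zeta_1|^2$ is bounded, the empirical law converges in probability in the Wasserstein distance of order one. This proves Step 2.

By (S.12), $\sup_w|n^{-1}\mathcal C(w)-c_n-\Psi(w)|=o_p(\sqrt\Gamma)$. Theorem 2 now gives the first two assertions. The last follows because $\min_w\mathrm{KL}(w)\ge R/2-o_p(\sqrt\Gamma)$ by (S.10). ∎

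### S6. Proof of Theorem 5

Let $w\in[0,1]$ denote the weight of the larger model. By Theorem 2 and Section 4.2, $\mathrm{KL}(w)$ converges uniformly in probability to
$$\gamma/2-E\log\{1-w+we^{B(2\gamma)}\}.$$
This function is continuous, strictly convex and symmetric about $1/2$, and it is positive by (S.10). It therefore suffices to show that the selected weight stays away from $1/2$.

Let $\bar X$ be the sample mean, and put
$$Y_i=\tfrac12\log(\hat f_2/\hat f_1)(X_i)=\tfrac12\bar X'(X_i-\bar X)+\tfrac14|\bar X|^2 .$$
The residuals are independent of $\bar X$. Given $\bar X$, the variables $\bar X'(X_i-\bar X)$ are thus jointly distributed as $|\bar X|(\xi_i-\bar\xi)$, with $\xi_i$ independent standard normal. Since $|\bar X|^2\xrightarrow{p}2\gamma$, the empirical law of the $Y_i$ converges in probability, in Wasserstein distance, to that of $Y\sim N(s,s)$, where $s=\gamma/2$.

The penalties satisfy $\hat p_1=0$ and $\hat p_2/n=n^{-2}\sum_i|X_i-\bar X|^2\xrightarrow{p}\gamma$. Up to a term free of $w$, the criterion $n^{-1}C^{\rm DMA}(w)$ therefore converges in probability to
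$$\Phi(w)=-E\log(1-w+we^{2Y})+\gamma\,E\frac{we^{2Y}}{1-w+we^{2Y}}.$$
The convergence is uniform, because both integrands are Lipschitz in $Y$ uniformly in $w$.

The densities of $Y$ at $y$ and $-y$ have ratio $e^{2y}$. Hence $E\phi(Y)=E\{\phi(Y)\tanh Y\}$ for every integrable odd $\phi$. In particular, $E(Y\tanh Y)=s$, and $q=E\tanh Y$ equals $E\tanh^2Y$. The Cauchy–Schwarz inequality is strict here and gives $s^2<(s+s^2)q$. This is the familiar fact that a binary signal in Gaussian noise has smaller mean squared error than a Gaussian signal of equal variance. Consequently
$$\Phi'(1/2)=-2q+\gamma(1-q)=2\{s-(1+s)q\}<0 .$$

So the continuous function $\Phi$ exceeds its minimum by a fixed amount on a neighbourhood of $1/2$. With probability tending to one, $\hat w^{\rm DMA}$ avoids that neighbourhood. Without the penalty, the derivative is $-2q<0$ and the same argument applies. ∎

### S7. Proofs of Propositions 1 and 2

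*Proof of Proposition 1.* We use the fractional moment bound familiar from the random energy model (Derrida, 1981). Translate so that $\theta_0=0$, $A(0)=0$ and $ET=0$. For $0<s\le\lambda^{-2}$, Condition (C.2) gives $A(s\hat\theta_m)\le\lambda^2s^2L_m$. Hence
$$E_X(\hat f_m/g)^s\le\exp\{-s(1-\lambda^2s)L\}.$$
Now use Jensen's inequality, the subadditivity of $x^s$ and $\sum_mw_m^s\le M^{1-s}$:
$$-\mathrm{KL}(w)\le\frac1s\log\sum_mw_m^sE_X(\hat f_m/g)^s\le\frac{1-s}s\log M-(1-\lambda^2s)L .$$
The choice $s=\lambda^{-1}\{(\log M)/L\}^{1/2}$ proves the bound.

For sharpness, take $g=N(0,I_{Mp})$. Let model $m$ estimate the means in the $m$th of $M$ disjoint blocks of size $p$, and set the other means to zero. Let $n\to\infty$, $R=p/(2n)\to\infty$ and $(\log M)/R\to a$. Each $2nL_m$ is $\chi^2_p$ and $\log M=o(p)$, so $L_m/R\xrightarrow{p}1$ uniformly in $m$.

Given the sample, $\log(\hat f_m/g)(X)=\sqrt{2L_m}\,\xi_m-L_m$, with $\xi_m$ independent standard normal. Bound the mixture with equal weights from below by its largest term. Its loss is then at most
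$$R+\log M-2(R\log M)^{1/2}+o_p(R),$$
which matches the bound. ∎

*Proof of Proposition 2.* Since $\hat\theta_m-e_m$ lies in the range of $\Pi_m$, Lemmas 2 and 3 give, uniformly in $m$,
$$\hat\theta_m'\bar T=b_m'\bar T+|\Pi_m\bar T|^2+O_p(\varepsilon\Gamma)=p_m/n+o_p(1).$$
The criterion divided by $n$ thus equals the loss $A(\hat\theta(w))$, up to a term free of $w$ and a uniform $o_p(1)$ error. As in (S.9), and by (S.4), this loss equals $Q(w)+o_p(1)$ uniformly, where
$$Q(w)=\sum_mw_mR_m-\frac14\sum_{k,l}w_kw_l|\tau_k-\tau_l| .$$
Hence $\mathrm{KL}(g,\tilde f)=\min Q+o_p(1)$. For a flat list, equal weights on the first and last models give $Q=R/2+o(1)$.

It remains to compare $Q$ with $\Psi$. Let $W_m=B_1(p_m/n)+B_2(|b_m|^2)$ for independent Brownian motions $B_1$ and $B_2$. The increments of $(W_m)$ have the same joint law as those of $(B(\tau_m))$. Also $\mathrm{Var}(W_m)=2R_m$ and $Q(w)=\frac12\mathrm{Var}(\sum_mw_mW_m)$.

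Let $W^\circ$ be the convex combination of the $W_m$ with least variance. Then $\mathrm{Cov}(W_m,W^\circ)\ge\mathrm{Var}(W^\circ)$ for every $m$. By Jensen's inequality,
$$-\Psi(w)=E\log\sum_mw_me^{W_m-W^\circ-R_m}\le\log\sum_mw_me^{\mathrm{Var}(W^\circ)/2-\mathrm{Cov}(W_m,W^\circ)}\le-\min Q .$$
Thus $\min Q\le\min\Psi$, and Theorem 2 completes the proof. ∎
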